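# Polynomial-time learning at the predicted capacity of the Tempotron

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tempotron is a model neuron that classifies spike patterns by firing or staying silent. It was predicted to store $\ln\ln K/(2\ln2)$ random patterns per synapse, where $K$ is the pattern duration relative to the neuron's time constants, with solutions scattered in tiny clusters. We prove that any fixed fraction below one of this load can be learned without error, in time polynomial in the number $N$ of synapses. The result holds for Poisson inputs in continuous time, at a fixed ratio of the time constants, for large fixed $K$ and $N\to\infty$. The algorithm uses a few very strong synapses. In the same limit, we prove that learning rules with concentrated overlaps, whose weights sum to zero and are all individually weak, perform close to chance once the load exceeds a constant independent of $K$.

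---

How much a neuron can store and how much it can be taught are different questions. For the Perceptron they have the same answer: two random patterns per synapse can be stored [1], and linear programming finds the weights. The relation is much less clear for neurons that read the timing of their input spikes. The basic model is the Tempotron of Gütig and Sompolinsky [2]. Its $N$ afferents, with real weights $\omega_i$ and spike times $\{t_i\}$, produce the potential

$$U(t)=\sum_{i=1}^N\omega_i\sum_{t_i<t}u(t-t_i),\qquad u(t)=u_0\left(e^{-t/\tau_m}-e^{-t/\tau_s}\right),\tag{1}$$

with $u=0$ at negative times. The neuron fires if $U$ exceeds a threshold $U_{\rm th}$ somewhere in $[0,T]$. In the standard task there are $P=\lfloor\alpha N\rfloor$ patterns. In each, the afferents emit independent Poisson trains of rate $1/T$ on $[0,T]$. A fair coin labels each pattern as a target, which must cause firing, or as null, which must not.

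Rubin, Monasson and Sompolinsky [3] used extreme value and replica arguments to predict that, for large $K=T/\sqrt{\tau_s\tau_m}$, solutions exist up to

$$\alpha_c\simeq\frac{\ln\ln K}{2\ln 2}.\tag{2}$$

This is an unbounded advantage over the Perceptron. They also found that the solutions break into small, nearly orthogonal clusters far below $\alpha_c$, as they do in hard optimization problems. Whether learning can exploit (2) was therefore left open. Simulated learning rules store a few patterns per synapse [2,3], and heuristic algorithms come close to the bounded capacity of a variant with discrete synapses [4]. For single-projection Perceptrons with Gaussian inputs, the reach of message passing and Lipschitz algorithms is now described by stochastic control [5,6]. We know of no published algorithm that provably teaches the Tempotron a load diverging with $K$ in polynomial time.

This Letter gives such an algorithm, with the constant of (2). Throughout, $\tau_s/\tau_m\in(0,1)$ is fixed.

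**Theorem 1.** *For every $\epsilon>0$ there is $K_0$ with the following property. Fix $K\ge K_0$ and*

$$\alpha\le(1-\epsilon)\frac{\ln\ln K}{2\ln2}.$$

*A randomized algorithm, running in time polynomial in $N$, finds weights and a threshold that classify all $P$ patterns correctly, with probability tending to one as $N\to\infty$.*

The degree of the polynomial is absolute, and its prefactor depends on $K$ and $\epsilon$. The weights found sum to zero and are of two kinds. A set of $K^{o(1)}$ synapses is so strong that one input spike brings the neuron almost to threshold. All other weights are $O(\sqrt{\ln N/N})$.

The theory of [3] treats the potential as Gaussian, which presumes that no synapse is strong. Our second result is a barrier in that regime. Fix the labels, with asymptotically half of the patterns in each class, and fix any random seed. A *rule* maps the spikes to a threshold and a unit weight vector $w$ with $\sum_iw_i=0$. It is *diffuse* if $\max_i|w_i|$ is bounded by a deterministic sequence tending to zero.

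Let $w,w'$ be its outputs on two data sets that share spikes of rate $p/T$ and have independent further spikes of rate $(1-p)/T$. The rule is *overlap concentrated* if $\sup_p\operatorname{Var}(w\cdot w')\to0$. This is the Poisson version of a notion of Huang and Sellke [7]. For Gaussian disorder their notion covers gradient descent, message passing and Langevin dynamics run for bounded times.

**Theorem 2.** *For every $\epsilon>0$ there are $\alpha_0$ and $K_0$ with the following property. For all fixed $K\ge K_0$ and $\alpha\ge\alpha_0$, the fraction $\mathcal A$ of patterns classified correctly by a diffuse, overlap concentrated rule satisfies $\limsup_N\mathbb E|\mathcal A-\frac12|\le\epsilon$.*

One picture explains both theorems. Suppose that the threshold lies $\theta$ standard deviations above the mean potential. Whether it is crossed is then decided by relative weight changes of order $1/\theta$. With diffuse weights only $\theta\simeq\sqrt{2\ln K}$ occurs, so all learning must take place on one scale.

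A spike at a strong synapse briefly lowers $\theta$ to a value of our choice. A graded family of such synapses spreads the decisions over $\frac12\ln\ln K$ units of $\ln\theta$. We show that each unit can be made to store one nat per synapse, while a pattern costs $\ln2$ nats. An even spread over scales similarly makes greedy search optimal in the continuous random energy model [8].

We set $\tau_m=1$, $\int u^2=1$ and $L=\ln T$, so that $\ln\ln K=\ln L+o(1)$. The kernel has its maximum $u_*$ at $t_*<1$. The centered inputs of pattern $\mu$ are

$$X_i^\mu(t)=\sqrt T\Big[\sum_{t_i^\mu<t}u(t-t_i^\mu)-\frac1T\int_0^tu\Big].\tag{3}$$

They have the covariance of $G(t)=\int_0^tu(t-s)\,dB_s$, where $B$ is Brownian motion. We write $\varphi,\Phi,\bar\Phi$ for the standard normal density, distribution function and tail.

"With high probability" and orders written in terms of $N$ or $n$ refer to $N\to\infty$ at fixed $T$. The symbol $o(1)$ refers to the subsequent limit $T\to\infty$. Constants $c,C$ depend on neither $N$ nor $T$. The standard probabilistic inequalities that we use by name can be found in [9].

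The algorithm moves the weak weights by a random walk, with a prescribed variance for each of many linear forms. The budget (4) below is the one found for Gaussian data in [5,6]. The walk follows Subag [10] and the squared resolvent construction of Jekel, Sandhu and Shi [11]. We need a version for non-Gaussian entries that is uniform in the prescription.

**Lemma 1.** *Let $x_1,\dots,x_m\in\mathbb R^n$, with $m/n$ tending to a positive constant, have i.i.d. entries from a fixed law with mean $0$, variance $1$ and all moments finite. Fix $\delta\in(0,\frac12)$ and $A\ge1$, and put $R=(80A/\delta^2)^2$. With high probability, for all $\sigma\in[1/A,A]^m$ such that*

$$\sum_k(\sigma_k-1)^2\le(1-\delta)n,\tag{4}$$

*we have, uniformly in $\sigma$,*

$$\min_{0\preceq Q\preceq RI/n}\ \sum_k\left|x_k^{\mathsf T}Qx_k-\sigma_k^2\right|=o(n).\tag{5}$$

*Proof.* First let $\sigma$ be deterministic. Pass to a subsequence along which its empirical law converges, and write $\langle\cdot\rangle$ for the limit of $n^{-1}\sum_k$. Put $\tau_k=1/\sigma_k-1$ and $S=n^{-1}\sum_k\tau_kx_kx_k^{\mathsf T}$.

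We use two facts from [12]. The spectral law of $S$ converges, and the Stieltjes transform $g(z)$ of the limit satisfies

$$z=\zeta(g):=-\frac1g+\Big\langle\frac{\tau}{1+\tau g}\Big\rangle .$$

Further, suppose that $g\neq0$ is real, $-1/g$ is outside the support of $\tau$, and $\zeta'(g)>0$. Then $\zeta(g)$ is outside the support of the limit, and the transform equals $g$ there.

For $|g-1|\le\delta/(20A)$ we have $1+\tau g=[1+(g-1)(1-\sigma)]/\sigma>0$. By (4),

$$\zeta'(g)\ge(1+\delta/20)^{-2}-(1-\delta)(1-\delta/20)^{-2}\ge\delta/2 .$$

Hence $\lambda_0=\zeta(1)$ lies at distance at least $2R^{-1/2}$ from the support. Also $\zeta'(1)\le1$.

Let $z=\lambda_0+i\eta$ and $Q=\zeta'(1)\,n^{-1}[(S-\lambda_0)^2+\eta^2]^{-1}$. The Sherman–Morrison formula and concentration of quadratic forms show that $x_k^{\mathsf T}Qx_k$ is asymptotically equal, uniformly in $k$, to

$$\frac{\zeta'(1)}{\eta}\operatorname{Im}\frac{g(z)}{1+\tau_kg(z)} .$$

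As $\eta\to0$ this tends uniformly to $(1+\tau_k)^{-2}=\sigma_k^2$.

Delete from $Q$ the $o(n)$ eigendirections of $S$ with eigenvalues within $R^{-1/2}$ of $\lambda_0$. Then $Q\preceq RI/n$. The deleted part has trace tending to zero, and $\|\sum_kx_kx_k^{\mathsf T}\|=O(n)$, so the deletion changes the sum in (5) by $o(n)$. This proves (5) for deterministic $\sigma$.

For uniformity, let $\mathbf x$ be the matrix with rows $x_k$. By the minimax theorem, the left side of (5) equals

$$\max_{D\in[-1,1]^m}\Big[\sum_kD_k\sigma_k^2-\frac RnF_D(\mathbf x)\Big],\qquad F_D(\mathbf x)=\max_{0\preceq Q\preceq I}\sum_kD_k\,x_k^{\mathsf T}Qx_k .$$

The function $(F_D(\mathbf x)+\|\mathbf x\|_F^2)^{1/2}$ is a seminorm bounded by $\sqrt2\|\mathbf x\|_F$. Truncating the entries at a large constant changes $\mathbf x$ by at most $\eta n$ in Frobenius norm, with high probability. After truncation, Talagrand's convex concentration inequality bounds the probability of a deviation $\eta n$ of the seminorm from its median by $e^{-c_\eta n^2}$.

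A union bound over an $\eta$-grid now shows that all the $F_D$ are simultaneously within $O(\eta n^2)$ of deterministic numbers. Substitute these numbers, choose a nearly maximizing $\sigma$, and apply the first part to it. The supremum of (5) over $\sigma$ is thus $O(\eta n)$, for every $\eta>0$. ∎

We next compute how much of the budget is needed to multiply the probability of a threshold crossing by a factor $a$. Summed over scales, the cost is exactly the relative entropy of two Poisson laws,

$$\kappa(a)=a\ln a-a+1 .$$

This identity is the reason that no constant is lost in Theorem 1.

**Lemma 2.** *For $a\in[1/A,A]$ put $h(y)=1+(a-1)\Phi(y)$, $\psi=h'/h$, and*

$$F_a(b)=b\,e^{-b^2/2}\int h(y)\psi'(y)^2e^{-by}\,dy .$$

*Then $1+\psi'\in[1/A,A]$, and*

$$\int_0^\infty F_a(b)\frac{db}b=\kappa(a),\qquad\int_0^\infty|F_a'(b)|\,db\le CA^5.\tag{6}$$

*Proof.* The number $1+\psi'(y)$ is the variance of the law $\mathcal N(y,1)$ reweighted by the factor $a$ on $(0,\infty)$. The density ratio lies in $[1/A,A]$, and hence so does this variance.

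We have $\int_0^\infty e^{-b^2/2-by}db=\bar\Phi(y)/\varphi(y)$, $\psi'=-\psi(y+\psi)$ and $(a-1)\bar\Phi=a-h$. The first integral in (6) is therefore $\int(h-a)(y+\psi)\psi'\,dy$. This integrand is the derivative of

$$(h-a)\left(y\psi+\tfrac12\psi^2-\ln h\right)+h\ln h-h+\tfrac12h\psi^2,$$

whose limits at $-\infty$ and $+\infty$ are $-1$ and $a\ln a-a$.

Finally, $|\psi|\le A\varphi$ gives $h\psi'^2\le A^5(1+|y|)^2\varphi^2$. The function $b\mapsto be^{-b^2/2-by}$ is unimodal, with maximum at most $(1+|y|)e^{y^2/2}$. The second bound follows. ∎

We now lay out the strong synapses. Fix $\delta$ small in terms of $\epsilon$. Reserve $n=\lfloor(1-\delta)N\rfloor$ weak synapses for the walk, and $n'=\lfloor\delta N/3\rfloor$ pairs for a final correction. Let $z_j=(1+\delta)^j-1$, and let $J=O(\ln\ln L)$ be the first index with $z_J\ge20\ln L$. For the stages $j=1,\dots,J$ put

$$a_j=1+e^{z_{j-1}},\qquad\eta_j=\frac{z_j-z_{j-1}}{a_j},\qquad c_j=\frac{\eta_j}2\left[1+e^{-z_{j-1}}\kappa(a_j)\right].$$

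Put also $a_0=L^{-20}$ and $A=2L^{20}$.

Without learning, stage $j$ would contribute $\eta_j$ crossings per pattern. Learning will multiply this number by about $a_0$ in null patterns, and by $a_j$ in those targets that have no crossing yet. Since $c_j=\frac12(z_j-z_{j-1})e^{-z_{j-1}}\ln(1+e^{z_{j-1}})$,

$$\sum_jc_j\le\frac12\int_0^\infty e^{-z}\ln(1+e^z)\,dz+O(\delta)=\ln2+O(\delta).\tag{7}$$

In particular $\sum_j\eta_j\le2$. Now define

$$\ell_j=\lceil(1+10\delta)\alpha c_j\rceil,\quad\Delta=\sqrt{\ln L},\quad\beta_1=2\Delta,\quad\beta_{j+1}=\beta_j+\ell_j+2\Delta,\quad\Omega=\lceil L^{101}\rceil .$$

The *levels* of stage $j$ are the numbers $\theta=e^{\beta_j+i/\Omega}$ with $0\le i<\Omega\ell_j$. Level $\theta$ is given

$$m_\theta=\left\lceil\frac{\eta_j}{\Omega\ell_j\bar\Phi(\theta)}\right\rceil$$

strong synapses. By (7) and the assumption on $\alpha$, every level satisfies $\ln\theta\le\sum_j\ell_j+2\Delta J\le\frac12(1-\epsilon/2)\ln L$. The total number $M$ of strong synapses therefore obeys

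$$L^2\le M\le L^C\exp\left(L^{1-\epsilon/2}\right)=T^{o(1)}.\tag{8}$$

This is where the constant of (2) enters: the strong spikes must fit into the pattern without colliding.

The walk runs in an auxiliary time $s\in[0,1]$. Stage $j$ occupies $[s_{j-1},s_j]$, where $s_J=1$, $s_{j-1}=(1-\rho_j)s_j$ and $\rho_j=e^{-2(\beta_j-\Delta)}$. Thus $s_0=1-o(1)$, and the levels of stage $j$ satisfy

$$\theta\sqrt{\rho_j}\ge e^{\Delta},\qquad\theta\sqrt{\rho_{j+1}}\le e^{-\Delta}.\tag{9}$$

For such a level put $\gamma=\delta/\theta$ and $\vartheta=\sqrt{s_j}\,(\theta-2\gamma)$. Note that $\gamma\gg1/L$. We set $U_{\rm th}=\Theta:=T^{1/10}$ and give the synapses of this level the weight $(\Theta-\vartheta)/u_*$. At the peak of one of their potentials, the weak synapses have to supply $\vartheta$ to cause firing.

Each strong spike defines a *sample* $k$. It has a level, an effective threshold $\vartheta_k$, and a peak time $t_k$, which is the spike time plus $t_*$. A pattern is *regular* if it has at least one strong spike, and its strong spikes are more than $2L^2$ from each other and from $0$ and $T$. By (8), a pattern is irregular with probability at most $T^{-1+o(1)}$.

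In a regular pattern, let $x_{k,i}$ be the contribution of the interval $[t_k-L^2,t_k]$ to $X_i^\mu(t_k)$, scaled to unit variance, for each weak synapse $i$. In an irregular pattern, let the algorithm draw $x_k$ afresh from the same law. The intervals are disjoint, so given the strong spikes all the $x_{k,i}$ are i.i.d. and Lemma 1 applies, with $R\le L^C$.

**Lemma 3.** *A polynomial-time algorithm finds $w\in\mathbb R^n$ such that, with high probability, the values $Y_k=x_k\cdot w$ have the following properties.*

*(i) At most $L^{-19}P$ samples of null patterns have $Y_k>\vartheta_k-1/L$.*

*(ii) At most $L^{-19}P$ targets have no sample with $Y_k>\vartheta_k+1/L$.*

*(iii) At most $P/T$ samples have $|Y_k|>L$.*

*Moreover $w=(w^++w^-)/2$, where each of $w^\pm$ has the law $\mathcal N(0,RI/n)$ conditionally on the data.*

*Proof.* Write $\xi$ for any quantity that is $O(L^{-C})$ for every $C$. We first describe the ideal trajectory $Y_s$ of one sample, then check the budget, and then realize all trajectories at once.

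A trajectory starts at $0$ and is a standard Brownian motion outside its own stage $j$. For the moment, measure $s$ in units of $s_j$ and $Y$ in units of $\sqrt{s_j}$, so that the stage ends at time $1$. A target is *waiting* until one of its samples *succeeds*, that is, ends its stage above $\theta-\gamma$. A sample has one of three types, according to its pattern at the start of the stage:

- For a null pattern, put $(\theta',a)=(\theta-4\gamma,a_0)$.
- For a waiting target, put $(\theta',a)=(\theta,a_j)$.
- For any other target, the sample remains Brownian.

A sample of the first two types is steered if it starts the stage below $\theta'(1-\rho_j/2)$, and otherwise remains Brownian. Steering uses the Föllmer drift [13], which was applied to online Perceptron learning in [14]. Start an auxiliary process $Z$ at the current value of $Y$. With $\rho=1-s$ and $y=(Z-\theta')/\sqrt\rho$, let

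$$dZ=\rho^{-1/2}\psi(y)\,ds+dB,\qquad dY=\sigma\,dB,\qquad\sigma=1+\psi'(y).\tag{10}$$

Whenever there is no steering, $Z$ and $Y$ have equal increments.

By (9), a steered sample starts with $y\le-e^\Delta/4$, where $h=1+\xi$ and $\psi=\xi$. Itô's formula shows that $Y-Z-\sqrt\rho\,\psi(y)$ is constant during the stage. Hence $|Y-Z|\le\xi$ from the end of the stage onward. Since $Z$ is a Doob transform, its law up to time $s$ has density $(1+\xi)h(y)$ with respect to Wiener measure on steered paths. On other paths the density is $1$.

Unsteered paths ending above $\theta'$ have Wiener measure $\xi\bar\Phi(\theta')$. Indeed, the endpoint exceeds $\theta'(1+\rho_j/4)$ with probability at most $e^{-\theta'^2\rho_j/4}\bar\Phi(\theta')$. For a smaller endpoint, the Brownian bridge must deviate by $\theta'\rho_j/4$ at the start of the stage, which has probability at most $e^{-\theta'^2\rho_j/32}$. Therefore

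$$\mathbb P(Z_1>\theta')=(1+\xi)\,a\,\bar\Phi(\theta').\tag{11}$$

With $b=\theta'\sqrt\rho$, the density of $B_{1-\rho}$ at $\theta'+\sqrt\rho\,y$ is at most $(1-\rho)^{-1/2}\varphi(\theta')e^{-by-b^2/2}$. Throughout the stage, then,

$$\mathbb E(\sigma-1)^2\le(1+o(1))\,\bar\Phi(\theta')\,F_a(\theta'\sqrt\rho).\tag{12}$$

A pattern has a Poisson number of samples of level $\theta$, with mean $m_\theta$. By (11), a waiting target has on average at least $z_j-z_{j-1}-\xi$ successes in stage $j$. For independent trajectories, the fraction $\pi_j$ of targets still waiting after stage $j$ thus satisfies

$$\pi_j\le(1+\xi)e^{-z_j}.\tag{13}$$

For either steered type, the numbers $\ln\theta'$ are at least $1/\Omega$ apart. Comparing a sum with an integral and using (6), we obtain for every $\rho$

$$\sum_\theta F_a(\theta'\sqrt\rho)\le\Omega\kappa(a)+CA^5=\Omega\,[\kappa(a)+o(1)].$$

We also have $\kappa(a_0)\le1$, $\bar\Phi(\theta')\le(e^{4\delta}+o(1))\bar\Phi(\theta)$ and $m_\theta\bar\Phi(\theta)=(1+\xi)\eta_j/(\Omega\ell_j)$. At every moment of stage $j$, (12) and (13) give

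$$\frac1n\sum_k\mathbb E(\sigma_k-1)^2\le\frac{\alpha}{1-\delta}\,(e^{4\delta}+o(1))\,\frac{c_j}{\ell_j}\le1-3\delta .\tag{14}$$

After its stage, a sample receives an independent Gaussian increment $B'$, whose variance is at most $3e^{-2\Delta}/\theta^2$ by (9). Hence $\mathbb E[e^{2\theta|B'|};|B'|>\gamma/2]=\xi$.

A null sample counted in (i) has either $Z_1>\theta'$, or both $B'>\gamma$ and $Z_1>\theta'-B'$. Its path density is at most $2$, and $\bar\Phi(\theta'-v)\le e^{2\theta v}\bar\Phi(\theta')$ for $v\ge0$. Its probability of being counted is therefore at most $3a_0\bar\Phi(\theta)$. Summing over levels gives at most $7L^{-20}$ such samples per pattern.

A target counted in (ii) is either still waiting at the end, which has probability at most $2L^{-20}$, or has a successful sample with $|B'|>\gamma/2$. All path densities are at most $2A$. So there are on average at most $L^C$ successes per pattern, and the second possibility has probability $\xi$. The same density bound shows that on average at most $T^{-2}$ samples per pattern end with $|Y|>L$. The ideal trajectories thus satisfy (i)–(iii) with room to spare.

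Return to the original units. Since $y\mapsto y+\psi(y)$ is bi-Lipschitz, $\sigma$ is a function of $s$, $Y_s$ and the value of $Y$ at the start of the stage. It is bounded, and it is Lipschitz in $(s,Y_s)$ away from the end of the stage. Set $\sigma=1$ on a very short final part of each stage, and replace (10) by its Euler scheme on a fine grid containing the $s_j$. These approximations converge in mean square, uniformly in time. There are finitely many levels and types, so a grid independent of $N$ preserves (13), the bounds needed for (i)–(iii), and (14) with $1-2\delta$ on the right.

The algorithm starts at $w=0$. In the step from $s$ to $s'$ it does three things:

1. It computes each $\sigma_k$ from the history of $x_k\cdot w$, by the rule of the Euler scheme.
2. It solves the semidefinite program (5) to additive accuracy $1$, obtaining $Q$.
3. It adds to $w$ a Gaussian vector of law $\mathcal N(0,(s'-s)Q)$.

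We claim that, for each level and type, the empirical law of the trajectories converges in probability to that of the Euler scheme. Suppose this holds up to time $s$. The function $\sigma$ is bounded and almost everywhere continuous, so (4) holds with high probability. By Lemma 1, the next increments are conditionally Gaussian with the prescribed variances, up to a total error $o(n)$. Their covariance matrix has bounded operator norm. By the Gaussian Poincaré inequality, empirical averages of bounded Lipschitz functions have conditional variance $O(1/n)$. This proves the claim at time $s'$.

It remains to justify (13) and the proportions of the types for the actual walk. List the samples of each level in random order. The patterns owning them are then independent and uniform, and independent of the vectors $x_k$. Before stage $j$ the algorithm does not consult the owners of that stage's samples, and during the stage it consults only their types. At its start, the types are therefore conditionally i.i.d. with the expected proportions. At its end, the successful samples of waiting type have independent uniform owners among the waiting targets. The Poisson occupancy limit gives (13), and (i)–(iii) follow.

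Finally, accompany each step by a conditionally independent Gaussian vector of covariance $(s'-s)(RI/n-Q)$, and let $w'$ be the sum of these vectors. Given the data and the past, each increment of $w^\pm=w\pm w'$ has the law $\mathcal N(0,(s'-s)RI/n)$. This device is due to Maurey; see [15]. ∎

Lemma 3 leaves a few errors, and it controls the potential only at the sample times. We remove both defects with the reserved pairs, whose inputs have not yet been examined. Completing a near-solution with fresh coordinates is familiar from the binary Perceptron [16]. Here the inputs are sparse and the constraints form a continuum.

Let $\tilde X_i^\mu$ be the difference of the two inputs (3) of pair $i$, divided by $\sqrt2$, and put $g^\mu=n'^{-1/2}\sum_i\tilde X_i^\mu$. Divide $[0,T]$ into $\lfloor T\rfloor$ equal cells. The cost of a function $f\ge0$ is

$$\mathcal C(f)=\sum_{\text{cells}}\ \sup_{t\in\text{cell}}\left(\frac{f(t)}{\min(t,1)^2}\right)^2 .$$

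**Lemma 4.** *There is $c_*>0$, depending only on the kernel, with the following property. For each $\mu$ fix a sign, a compact set $I_\mu\subset[0,T]$ and a continuous function $b_\mu$. Put $f_\mu=(|g^\mu|+1-b_\mu)_+\mathbf 1_{I_\mu}$. Suppose that*

$$\mathbb E\sum_\mu\mathcal C(f_\mu)\le c_*n',\qquad\mathbb E\max_\mu\mathcal C(f_\mu)=o(N).$$

*Then with high probability some $v$ with $\|v\|_\infty\le n'^{-1/2}$ satisfies $\pm\sum_iv_i\tilde X_i^\mu\le b_\mu$ on $I_\mu$ for all $\mu$, with the given signs.*

*Proof.* By symmetry, take all signs positive. For a family $\lambda$ of nonnegative measures $\lambda_\mu$ on $I_\mu$, write

$$\langle f,\lambda\rangle=\sum_\mu\int f_\mu\,d\lambda_\mu,\qquad\|\lambda\|=\mathbb E|\langle\tilde X_1,\lambda\rangle|,\qquad\Psi_\mu(s)=\int u(t-s)\,\lambda_\mu(dt).$$

Then $\langle\tilde X_1,\lambda\rangle=\sqrt{T/2}\sum\pm\Psi$. The sum runs over a Poisson process of rate $2/T$ on $P$ copies of $[0,T]$, with independent signs. Khintchine's inequality gives $\|\lambda\|\ge\frac12\sqrt T\,\mathbb E(\sum\Psi^2)^{1/2}$.

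For bounded $\phi\ge0$, let $E$ be the event $\sum\phi^2\le4\|\phi\|_2^2/T+\|\phi\|_\infty^2$. By Markov's inequality it has probability at least $\frac12$, even after one point is added to the process. Mecke's formula then gives $\mathbb E[\mathbf 1_E\sum\Psi\phi]\ge T^{-1}\int\Psi\phi$. By Cauchy–Schwarz,

$$\int\Psi\phi\le\left(4\|\phi\|_2+2\sqrt T\|\phi\|_\infty\right)\|\lambda\|.\tag{15}$$

On each cell, let $\phi_\mu$ be a large constant times the supremum of $f_\mu(t)/\min(t,1)^2$ over that cell and the next. Since $\int_0^tu\ge ct^2$ for $t\le1$, we have $u*\phi_\mu\ge f_\mu$. Hence $\langle f,\lambda\rangle\le\Gamma\|\lambda\|$ for all $\lambda$, where

$$\Gamma=C\Big(\sum_\mu\mathcal C(f_\mu)\Big)^{1/2}+C\Big(T\max_\mu\mathcal C(f_\mu)\Big)^{1/2}.$$

For small $c_*$ we have $\mathbb E\Gamma\le\sqrt{n'}/10$. Whenever $\langle b,\lambda\rangle\le0$, it follows that

$$|\langle g,\lambda\rangle|+\langle1,\lambda\rangle+|\langle b,\lambda\rangle|\le\Gamma\|\lambda\|.\tag{16}$$

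Let $F$ be the infimum of $\sum_i|\langle\tilde X_i,\lambda\rangle|$ over all $\lambda$ with $\langle b,\lambda\rangle\le0$ and $\|\lambda\|=1$. If no suitable $v$ exists, the minimax theorem provides $\lambda$ with $n'^{-1/2}\sum_i|\langle\tilde X_i,\lambda\rangle|<-\langle b,\lambda\rangle$. The expectation of (16) then implies $F<n'/10$.

On the other hand, symmetrization, contraction and (16) give $\mathbb EF\ge n'-2\sqrt{n'}\,\mathbb E\Gamma\ge4n'/5$. By (15), $\int\Psi_\mu\le6\sqrt T$ for every $\mu$. The Efron–Stein inequality and (16) now yield

$$\operatorname{Var}F\le n'\sup_\lambda\sum_\mu\int\Psi_\mu^2\le6n'\sqrt T\,u_*\sup_\lambda\langle1,\lambda\rangle=O(N^{3/2}).$$

Chebyshev's inequality completes the proof. ∎

*Proof of Theorem 1.* In each pattern let $U_{\rm s}$ be the potential due to the strong synapses. Put $W=\sum_iw_iX_i^\mu$, $U_0=U_{\rm s}+W$ and $r=L^{-3}$. We seek a correction $V=\sum_iv_i\tilde X_i^\mu$ with

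$$U_0+rV\le\Theta-r\ \text{ on }[0,T]\quad(\text{null}),\qquad U_0+rV\ge\Theta+r\ \text{ at }t^\mu\quad(\text{target}).\tag{17}$$

Here $t^\mu$ is the peak time of the sample maximizing $Y_k-\vartheta_k$, or $T$ if the pattern is irregular. Condition on everything except the reserved inputs. Then (17) is the problem of Lemma 4, with

$$rf_\mu=\big(\pm(U_0-\Theta)+r|g^\mu|+2r\big)_+$$

on the relevant set. The upper sign applies to null patterns.

Let $M_\mu$ count the strong spikes of pattern $\mu$. Let $S_\mu$ be the maximum over cells of $\|W\|_{H^1}+\|g^\mu\|_{H^1}$, where $\|f\|_{H^1}^2=\int(f^2+f'^2)$. Both functions vanish at $0$, are bounded by $CS_\mu$, and are Hölder continuous with exponent $\frac12$ and constant $CS_\mu$.

Call a pattern *good* if it is regular, $S_\mu\le T^{1/50}$, $\|g^\mu\|_\infty\le L$, and all its samples satisfy $|Y_k|\le L$ and $|W(t_k)-Y_k|\le1/T$. Otherwise call it *bad*. Let a bar denote the average over patterns and reserved inputs. With high probability,

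$$\overline{S^{200}}\le T^{1+o(1)},\qquad\overline{(1+M_\mu)^8}\le T^{o(1)},\qquad\overline{\mathbf 1_{\rm bad}}\le T^{-1+o(1)}.\tag{18}$$

To see this, note that $\|W\|_{H^1}$ and $|W(t_k)-Y_k|$ are seminorms of $w$. It therefore suffices to bound them for $w^\pm$, each of which is independent of the data. Rosenthal's inequality bounds the limiting $200$th moment on one cell by $CR^{100}$. In a regular pattern, $W(t_k)-Y_k$ has variance $O(Re^{-2L^2})$. The process $g^\mu$ converges in law to $G$, and $\mathbb P(\|G\|_\infty\ge L)\le1/T$. The law of large numbers, (8) and Lemma 3(iii) now give (18).

Every pattern satisfies

$$r^2\mathcal C(f_\mu)\le C\Theta^2(1+M_\mu)^4+CT\,S_\mu^8\,\mathbf 1\{S_\mu>T^{1/50}\}.\tag{19}$$

For a target this follows from $t^\mu\ge1$ and $rf_\mu\le\Theta+2+CS_\mu$. For a null pattern, use

$$rf_\mu\le(U_{\rm s}-\Theta/2)_++(|W|+|g^\mu|+2-\Theta/2)_+ .$$

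The suprema of $U_{\rm s}$ over the cells sum to at most $C\Theta M_\mu$. For $t\le1$, the first term is at most $U_{\rm s}^2/\Theta\le C\Theta M_\mu^2t^2$. The second term vanishes if $S_\mu\le T^{1/50}$, and is always at most $CS_\mu^4\min(t,1)^2$. This proves (19).

By (18), (19) and Cauchy–Schwarz, the bad patterns have total expected cost at most $PT^{-0.3+o(1)}$. These bounds also give $\mathbb E\sum_\mu\mathcal C(f_\mu)^2=O(N)$, and hence $\mathbb E\max_\mu\mathcal C(f_\mu)=O(\sqrt N)$.

In a good pattern, $U_0\le(1-c)\Theta$ at distance more than $1$ from every peak time. The maximum of $u$ is nondegenerate, so for $|t-t_k|\le1$,

$$U_0(t)-\Theta\le Y_k-\vartheta_k+CT^{1/50}|t-t_k|^{1/2}-c\Theta(t-t_k)^2+\frac2T\le Y_k-\vartheta_k+CT^{-1/150}.$$

Also $U_0(t_k)-\Theta\ge Y_k-\vartheta_k-1/T$, and $r|g^\mu|+2r\le2L^{-2}$. So in good patterns only the exceptions of Lemma 3(i) and (ii) have any cost. Each costs at most $CL^2/r^2$, for a total of at most $CL^{-11}P$.

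Since $\alpha\le\ln L$, Lemma 4 applies for large $T$, and (17) is feasible. Imposing it on a time grid of mesh $N^{-2}$ gives a linear program of polynomial size. With high probability all the potentials concerned are $N$-Lipschitz, so any solution satisfies (17) up to $1/N$.

Give the weak synapses the weights $\sqrt Tw_i$, the pairs the weights $\pm r\sqrt{T/2}\,v_i$, and unused synapses the weight $0$. Then subtract the mean weight from all $N$ weights. With high probability, the sum of the weights before subtraction is $O(\ln N)$, and the average over afferents of $\sum u(t-t_i^\mu)$ is within $N^{-1/3}$ of $T^{-1}\int_0^tu$ for all $\mu$ and $t$. The subtraction therefore supplies the centering used in (3). The true potential (1) differs from $U_0+rV$ by at most $CM\Theta/T$, plus a term vanishing as $N\to\infty$. This is less than $r/2$, so every pattern is classified correctly. ∎

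We turn to the barrier for diffuse weights. Following [6,17], we reveal the data gradually and track the conditional mean of the output. The new point is a bound that stays finite as $K\to\infty$. It holds because the maximum of a long potential forgets whatever was done to it on coarse scales.

Give each spike an independent uniform mark in $[0,1]$, and let $\mathcal F_p$ record the spikes with mark at most $p$. Put $w_p=\mathbb E[w|\mathcal F_p]$ and $q(p)=\mathbb E|w_p|^2$. The function $1-pq(p)$ is continuous and nonincreasing, from $1$ to $0$. For $\rho\in[0,1]$, take the smallest $p$ at which it equals $\rho$, and set

$$W_\rho^\mu=\sum_i(w_p)_i\,\mathbb E[X_i^\mu|\mathcal F_p].$$

Thus $W_1^\mu=0$. Because the weights sum to zero, $W_0^\mu$ is $\sqrt T$ times the learned potential.

Fix one class, containing $P'\sim P/2$ patterns, and let $\operatorname{Av}_\mu$ average over it. For a functional $f$ on $C[0,T]$ define

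$$\nu_\rho f=\operatorname{Av}_\mu f(W_\rho^\mu),\qquad H_\rho f(y)=\mathbb Ef(y+\sqrt\rho\,G),\qquad E_\rho f=\mathbb Ef(\sqrt{1-\rho}\,G).$$

**Lemma 5.** *Let the rule be diffuse and overlap concentrated, and let $\alpha\ge1$. Let $f$ take values in $[0,1]$ and be $\Lambda$-Lipschitz in the supremum norm. For $\lambda>0$ and $0\le\rho<\rho'\le1$, put $\tilde f=\lambda^{-1}\ln H_{\rho'-\rho}e^{\lambda f}$. Then, with $C$ absolute,*

$$\limsup_N\mathbb E\big(\nu_\rho f-\nu_{\rho'}\tilde f\big)_+\le\frac{C\mathcal H}{\lambda\sqrt\alpha},\qquad\mathcal H=\ln\big(3+\lambda\Lambda\sqrt{\rho'}\big).\tag{20}$$

*Proof.* Pass to a subsequence along which the parameters $p,q$ of $\rho$ and $p',q'$ of $\rho'$ converge. Let $\mathbf X_0$ be the centered inputs revealed at $p'$. Let $\mathbf X_1,\dots,\mathbf X_m$ be conditionally independent continuations to $p$. For a tuple $(v_0,\dots,v_m)$ in the unit ball put

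$$\Xi=\frac1m\sum_{l=1}^m\Big(\operatorname{Av}_\mu\big[f(\mathbf X_l^\mu v_l)-\tilde f(\mathbf X_0^\mu v_0)\big]\Big)_+ .$$

The expectation in (20) is $\mathbb E\Xi$ for the tuple formed by $w_{p'}$ and the $m$ copies of $w_p$.

Call a tuple a *frame* if $|v_l|^2=q$ for $l\ge1$ and all its other inner products, including $|v_0|^2$, equal $q'$. Each inner product in the actual tuple is a conditional expectation of an overlap. So with high probability the actual tuple belongs to a deterministic set of approximate frames, on which both the errors in the inner products and the largest coordinate tend to zero. We bound $\mathbb E\sup\Xi$ over this set.

For Poisson inputs, and for Gaussian inputs of the same covariance,

$$\mathbb E\sup_{|v|\le1}\operatorname{Av}_\mu\|\mathbf X_l^\mu v\|_\infty\le C_T.\tag{21}$$

This follows from $\|y\|_\infty\le\int|y'|$, by symmetrization and contraction at each time. Since $\tilde f$ is also $\Lambda$-Lipschitz, moving all vectors by at most $\eta$ costs at most $2C_T\Lambda\eta$ in expectation.

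We first replace the inputs by Gaussian ones, using the polynomial approximation argument of [18]. Restrict the supremum to an $\eta$-net inside the set of approximate frames. Remove the positive parts by maximizing also over subsets of $\{1,\dots,m\}$. The result is a maximum of $e^{O(N)}$ averages $\operatorname{Av}_\mu\chi_\mu$ with $|\chi_\mu|\le1$. It is within $O(1/\beta)$ of $(\beta P')^{-1}\ln\sum\exp(\beta\sum_\mu\chi_\mu)$, where the outer sum runs over the net and the subsets.

Replacing pattern $\mu$ changes the expectation of this quantity by $(\beta P')^{-1}$ times the change in $\mathbb E\ln\langle e^{\beta\chi_\mu}\rangle$. The Gibbs average here is independent of that pattern. Approximate the logarithm by a polynomial on $[e^{-\beta},e^\beta]$. Each resulting moment involves a bounded Lipschitz function of finitely many sums $\mathbf X_l^\mu v$ with $\|v\|_\infty\to0$. By the Lindeberg central limit theorem in $H^1[0,T]$, its change tends to zero uniformly. We may thus take all inputs Gaussian. By (21) we may then use exact frames, since approximate frames are at vanishing distance from exact ones.

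Fix $v_0$ and condition on $\mathbf X_0v_0$. Since $v_l-v_0\perp v_0$, we can write

$$\mathbf X_l^\mu v_l=\mathbf X_0^\mu v_0+\mathbf G_l^\mu e,\qquad e=\big(\sqrt{p'}(v_l-v_0),\ \sqrt{p-p'}\,v_l\big)\in\mathbb R^{2N}.$$

Here $\mathbf G_l^\mu$ consists of $2N$ independent copies of $G$, and the first $N$ are common to all $l$. Also $|e|^2=pq-p'q'=\rho'-\rho$.

Let $D(e)$ be the $l$th average in $\Xi$. By the definition of $\tilde f$, we have $\mathbb E\exp(\lambda P'D(e))=1$. The sphere containing $e$ has a net of mesh $1/(\lambda\Lambda)$ with at most $\exp(CN\mathcal H)$ points. On this net, $\mathbb E\max D_+\le C\mathcal H/(\lambda\alpha)$.

For two points $e,e'$ of the sphere, $\mathbf G_l(e+e')$ and $\mathbf G_l(e-e')$ are independent. Given the former, $D(e)-D(e')$ is an odd Lipschitz function of the latter, an observation of Schechtman [19]. It is therefore sub-Gaussian on the scale $C\Lambda|e-e'|/\sqrt{P'}$. Dudley's bound shows that passing from the net to the sphere adds at most $C\lambda^{-1}\sqrt{\mathcal H/\alpha}$. So for fixed $v_0$, the conditional mean of $\sup\Xi$ obeys (20).

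The vectors $v_l-v_0$ are orthogonal. For fixed $v_0$, this makes $\sup\Xi$ a $2\Lambda/\sqrt{mP'}$-Lipschitz function of the underlying white noises. It exceeds its conditional mean by $\eta$ with probability at most $\exp(-\eta^2mP'/8\Lambda^2)$. For large $m$ this permits a union bound over an $\eta$-net of directions of $v_0$, which is the uniform concentration argument of [17]. Any frame can be rotated onto that net while moving each vector by at most $\eta$. Apply (21) and let $\eta\to0$. ∎

*Proof of Theorem 2.* Let $G^*=\max_{[0,T]}G$. We need two facts. First, $G^*/\sqrt{2L}\to1$ in probability. Second, uniformly over intervals $I$,

$$\mathbb P(G^*\in I)\le C|I|\sqrt L+o(1).\tag{22}$$

For the stationary version of $G$, the first fact is classical [20]. The second follows from the bound $\mathbb P(|\sup X-x|\le\eta)\le4\eta(\mathbb E\sup X+1)$, valid for centered Gaussian processes of unit variance [21]. Both facts transfer to $G$, since the two processes differ by $O(e^{-t})$ and their maxima over $[0,\sqrt T]$ are at most $(1+o(1))\sqrt L$ in probability.

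Fix a small $\delta>0$ and a level $x$ with $\mathbb P(G^*\le x)\ge\delta$. Let $\phi$ be $0$ below $x$, $1$ above $x+\delta/\sqrt L$, and linear in between. Put $f_0(y)=\phi(\max y)$. We show that, for $\alpha$ and $T$ large in terms of $\delta$,

$$\limsup_N\mathbb E|\nu_0f_0-E_0f_0|\le\delta^2.\tag{23}$$

Divide $[0,T]$ into $\lfloor\sqrt T\rfloor$ equal blocks. Let $\phi_b(y)$ be $\phi$ applied to the maximum of $y$ over block $b$. Put $Z=\sum_b\phi_b$ and $\pi_b=E_0\phi_b$. Since $x\ge(1-o(1))\sqrt{2L}$, Borell's inequality on unit intervals gives $\pi_b\le T^{-2/5}$.

On each block, discard the noise that precedes the block by more than $\sqrt T$. This changes $G$ by at most $e^{-c\sqrt T}$ in mean supremum norm, and it makes alternate blocks independent. Hence

$$\delta\le E_0\prod_{b\ \rm even}(1-\phi_b)\le\exp\Big(-\sum_{b\ \rm even}\pi_b\Big)+o(1).$$

The same holds for odd blocks, so $\sum_b\pi_b\le C_\delta$.

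Gaussian hypercontractivity gives $E_\rho(H_\rho\phi_b)^2\le\pi_b^{2/(2-\rho)}\le\pi_bT^{-\rho/5}$. Nonadjacent blocks have covariance at most $e^{-c\sqrt T}$. The variance under $E_\rho$ therefore satisfies

$$\operatorname{Var}_\rho(H_\rho Z)\le C_\delta\,e^{-\rho L/5}.\tag{24}$$

Write $f\prec F$ if $|f(y')-f(y)|\le F(y')-F(y)$ whenever $y\le y'$ pointwise. Clearly $f_0=\max_b\phi_b\prec Z$. The relation survives applying $H_\rho$ to both sides, and composing $f$ with a $1$-Lipschitz function.

Since $u\ge0$, the covariances of $G$ are nonnegative. By Pitt's theorem, nondecreasing functionals of $G$ are then nonnegatively correlated [22]. Applied to $F+f$ and $F-f$, this gives Newman's comparison [22]: if $f\prec F$, then $\operatorname{Var}_\rho f\le\operatorname{Var}_\rho F$.

Choose $r_1\ge100$, and put $r_{k+1}=r_k^2$, $\rho_k=\min(1,r_k/L)$ and $\lambda_k=r_k/40$. Until $\rho_k$ reaches $1$, define

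$$f_1=H_{\rho_1}f_0,\qquad g_k=|f_k-E_{\rho_k}f_k|,\qquad f_{k+1}=\min\left(1,\ e^{\lambda_k}H_{\rho_{k+1}-\rho_k}g_k\right).$$

We have $\sum_{i<k}\lambda_i\le\sqrt{r_k}/20$. By induction, $f_k$ and $g_k$ have Lipschitz constants at most $e^{\sqrt{r_k}/20}\sqrt L/\delta$, and both are $\prec e^{\sqrt{r_k}/20}H_{\rho_k}Z$. When $\rho_k<1$, (24) gives

$$E_{\rho_{k+1}}f_{k+1}\le e^{\lambda_k}\left(\operatorname{Var}_{\rho_k}f_k\right)^{1/2}\le C_\delta\,e^{-r_k/20}.$$

Apply Lemma 5 to $g_k$, with $\lambda=\lambda_k$, $\rho=\rho_k$ and $\rho'=\rho_{k+1}$. Since $e^{\lambda g}\le1+e^\lambda g$ for $g\in[0,1]$, we have $\tilde g_k\le f_{k+1}\le g_{k+1}+E_{\rho_{k+1}}f_{k+1}$. Also $\mathcal H\le C_\delta\sqrt{r_k}$. Hence

$$\limsup_N\mathbb E\,\nu_{\rho_k}g_k\le\limsup_N\mathbb E\,\nu_{\rho_{k+1}}g_{k+1}+C_\delta\,r_k^{-1/2}.$$

When $\rho_k=1$, all the $W_{\rho_k}^\mu$ vanish and $g_k(0)=0$. Summing over $k$ gives $\limsup_N\mathbb E\,\nu_{\rho_1}g_1\le C_\delta r_1^{-1/2}$, uniformly in $T$.

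For the step from $0$ to $\rho_1$, apply Lemma 5 to $f_0$ and to $1-f_0$. Hoeffding's lemma gives $\tilde f\le H_{\rho_1}f+\lambda/8$ for both. Since $E_{\rho_1}f_1=E_0f_0$, the left side of (23) is at most

$$\frac{C_\delta}{\sqrt{r_1}}+\frac\lambda4+\frac{C\ln(3+\lambda\sqrt{r_1}/\delta)}{\lambda\sqrt\alpha}.$$

Choose $r_1$ large, $\lambda$ small, and then $\alpha$ large. None of these choices depends on $T$, and (23) follows.

Now apply (23) at the quantiles of $G^*$ of orders $\delta,2\delta,\dots$ below $1$. There are at most $1/\delta$ of them, so their errors sum to at most $\delta$ in expectation. Sandwich an arbitrary threshold between the corresponding functions $\phi$, or the constants $0$ and $1$, and use (22). The fraction of the class that fires is then within $C\delta$, in expectation, of the probability that $G^*$ exceeds the rescaled threshold. This holds simultaneously for all thresholds and for both classes. Targets and null patterns thus fire in nearly equal proportions, and $\limsup_N\mathbb E|\mathcal A-\frac12|\le C\delta$. ∎

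To summarize, the load (2) predicted for the Tempotron can be learned, to leading order, in polynomial time and without error. The solutions found lie outside the Gaussian description from which the prediction came. Within that description, overlap concentrated rules are limited to a bounded load.

Several limits of these results should be kept in mind. We have not proved that (2) is also an upper bound for arbitrary weights. Theorem 2 does not cover all polynomial-time algorithms, and we do not claim that the algorithm of Theorem 1 is overlap concentrated. That algorithm is not a local plasticity rule, and our $K_0$ is far beyond physiological values.

The mechanism is nevertheless suggestive. Cortical neurons have a few strong synapses among many weak ones, an arrangement known to help spike transmission in network models [23]. Here the same arrangement helps learning: strong inputs set the scales on which firing is decided, so that the weak synapses can be adjusted on each scale in turn.

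---

[1] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965); E. Gardner, Europhys. Lett. **4**, 481 (1987).

[2] R. Gütig and H. Sompolinsky, Nat. Neurosci. **9**, 420 (2006).

[3] R. Rubin, R. Monasson, and H. Sompolinsky, Phys. Rev. Lett. **105**, 218102 (2010).

[4] C. Baldassi, A. Braunstein, and R. Zecchina, arXiv:1309.0393.

[5] A. Montanari and K. Zhou, arXiv:2406.02970.

[6] B. Huang, M. Sellke, and N. Sun, arXiv:2608.29416.

[7] B. Huang and M. Sellke, arXiv:2110.07847.

[8] L. Addario-Berry and P. Maillard, arXiv:1810.05129.

[9] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991); S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities* (Oxford, 2013).

[10] E. Subag, Commun. Pure Appl. Math. **74**, 1021 (2021).

[11] D. Jekel, J. S. Sandhu, and J. Shi, arXiv:2408.02360.

[12] J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. **54**, 175 (1995); J. W. Silverstein and S.-I. Choi, *ibid.* **54**, 295 (1995).

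[13] H. Föllmer, Lect. Notes Control Inf. Sci. **69**, 156 (1985).

[14] S. Jo and T. Lee, arXiv:2609.02124.

[15] R. Eldan and J. Lehec, arXiv:1306.3696.

[16] J. H. Kim and J. R. Roche, J. Comput. Syst. Sci. **56**, 223 (1998); J. Ding and N. Sun, arXiv:1809.07742.

[17] E. Subag, arXiv:1804.10576; B. Huang and M. Sellke, arXiv:2303.12172.

[18] A. Montanari and B. Saeed, arXiv:2202.08832.

[19] G. Schechtman, Adv. Math. **200**, 125 (2006).

[20] M. R. Leadbetter, G. Lindgren, and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes* (Springer, 1983).

[21] V. Chernozhukov, D. Chetverikov, and K. Kato, Ann. Stat. **42**, 1787 (2014).

[22] L. D. Pitt, Ann. Probab. **10**, 496 (1982); C. M. Newman, Commun. Math. Phys. **74**, 119 (1980).

[23] S. Song *et al.*, PLoS Biol. **3**, e68 (2005); J. Teramae, Y. Tsubo, and T. Fukai, Sci. Rep. **2**, 485 (2012).
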